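# A DIRECT PROOF OF THE REPRESENTATION THEOREM FOR PARAMETRIC–NONPARAMETRIC MODELS

Claude

*Autonomous unpublished manuscript*

> Consider a Hellinger-differentiable iid model whose nuisance directions form a linear space and whose effective information $I_*$ is positive. Begun, Hall, Huang and Wellner (1983) showed that the limit law of every regular estimator of the real parameter has $N(0,1/I_*)$ as a convolution factor. We give a short proof in two steps: (i) the local alternatives are replaced, one observation at a time, by exponential tilts; and (ii) a probability density evaluated at the estimator is inserted as a weight, after which one integration over the local parameter displays the convolution. The same calculations yield their asymptotic minimax bound. They also yield their two theorems on estimating a continuous distribution function, when all nuisance directions are available and the information operator has a bounded inverse, taken on the space of those directions.

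*Key words and phrases.* Convolution theorem, exponential tilt, Hellinger differentiability, asymptotic minimax bound, semiparametric model.

## 1. Introduction.

The convolution theorem of Hájek (1970) and Inagaki (1970) says that the limiting error of a regular estimator is a normal variable plus independent noise. With the minimax theorem of Hájek (1972) and Le Cam (1972), it is the usual ground for calling an estimator efficient. Begun, Hall, Huang and Wellner (1983), hereafter BHHW, carried both results to models with a real parameter $\theta$ and an unknown density $g$. Their main result, Theorem 3.1, identifies the variance of the normal part as the reciprocal of the effective information for $\theta$.

The proofs known to us have two stages. The first establishes local asymptotic normality. It expands the log likelihood ratio, controls the random remainder, and applies the law of large numbers and the central limit theorem. Contiguity then transfers limits to local alternatives. The second stage extracts the normal factor in one of four ways:

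- analytic continuation of a characteristic function, due to Bickel (see Roussas, 1972) and used by BHHW and by Bickel, Klaassen, Ritov and Wellner (1993);
- construction of an invariant kernel by fixed points or invariant means (Boll, 1955; Le Cam, 1972);
- passage to the limit along increasingly diffuse priors (Hájek, 1970; van der Vaart, 1998, Chapter 8; van den Heuvel and Klaassen, 1999);
- bounded completeness and Basu's theorem (Janssen and Ostrovski, 2013, who also survey the other proofs).

Our purpose is to replace each stage by a short calculation.

For the first stage, we tilt the density of one observation by its truncated score. The tilt has the same Hellinger derivative as the given alternative, so the two product measures merge in total variation. Its likelihood ratio has the required exponential form exactly, and there is no random remainder to control.

For the second stage, we use the fact that $\int p(S+u)\,du=1$ for every probability density $p$ and every value of the limiting error $S$. Inserting this weight allows us to integrate over the local parameter $u$ against Lebesgue measure itself. Tonelli's theorem then gives the convolution, with a formula for the noise law. The main tools left in the proof are dominated convergence, the selection of a weakly convergent subsequence, and this one interchange of integrals.

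The closest earlier argument is the one with diffuse priors, which also reads the likelihood as a normal density in $u$. The weight removes the sequence of priors and the accompanying limit. Inserting a function of integral one and interchanging integrals is a familiar way to prove uniqueness of Haar measure, but we have not seen it applied to the estimator in this theorem. Exponential approximation of local experiments goes back to Le Cam (1960), where it is deduced from local asymptotic normality. We obtain it directly from the product rule for Hellinger affinities (Kakutani, 1948).

For completeness we also prove the three companion theorems of BHHW. The additional ideas there are standard. The minimax calculation follows Ibragimov and Has'minskii (1981, Section II.12). Approximation by finite-dimensional submodels is used by Beran (1977), Millar (1979), and van der Vaart and Wellner (1996, Section 3.11). Sections 3 and 4 state the theorems, numbered as in BHHW, and Section 5 proves them. Two examples are taken up in Section 6.

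**EXAMPLE 1.** *A single shifted observation.* We observe $X=u+\varepsilon$, where $\varepsilon$ has a known Lebesgue density. This isolates the second step of the proof.

**EXAMPLE 2.** *Independent components.* Each observation is a pair of independent variables, one $N(\theta,1)$ and the other with an unknown Lebesgue density on $[0,1]$. This shows on which space the information operator of Section 4 must be inverted.

## 2. Preliminaries; tilted likelihoods.

Let $X_1,\dots,X_n$ be iid with density $f(\cdot\,;\theta,g)$ relative to a $\sigma$-finite measure $\mu$. Here $\theta\in\mathbb R$, and $g$ lies in a class $\mathscr G$ of densities relative to a $\sigma$-finite measure $\nu$. Fix $(\theta,g)$ and call the corresponding density $f$. Expectations of functions of the data are taken under $f$ unless marked otherwise. Subscripts $\mu$ and $\nu$ indicate $L^2$ norms and inner products.

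A sequence $(\theta_n,g_n)$ in $\mathbb R\times\mathscr G$ has *direction* $v=(h,\beta)$ if
$$n^{1/2}(\theta_n-\theta)\to h,\qquad n^{1/2}(g_n^{1/2}-g^{1/2})\to\beta\quad\text{in }L^2(\nu).$$
Write $f_n=f(\cdot\,;\theta_n,g_n)$, and let $\mathscr B$ be the set of $\beta$ that occur. The hypotheses of BHHW are the following.

**ASSUMPTION S.** $\mathscr B$ is a linear subspace of $L^2(\nu)$.

**ASSUMPTION H.** There are $\rho\in L^2(\mu)$ and a bounded linear map $A:\mathscr B\to L^2(\mu)$ such that, along every sequence with direction $v=(h,\beta)$,
$$n^{1/2}(f_n^{1/2}-f^{1/2})\to\alpha(v)\equiv h\rho+A\beta\quad\text{in }L^2(\mu).\tag{2.1}$$

On $\{f=0\}$ both $\alpha(v)$ and $\alpha(-v)$ are nonnegative almost everywhere, so $\alpha(v)$ vanishes there. Also $f_n^{1/2}-f^{1/2}\perp f_n^{1/2}+f^{1/2}$, which gives $\alpha(v)\perp f^{1/2}$ in the limit. Thus the *score* $\psi_v=2\alpha(v)/f^{1/2}$ satisfies
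$$E\psi_v=0,\qquad E\psi_v\psi_{v'}=4\langle\alpha(v),\alpha(v')\rangle_\mu.\tag{2.2}$$

Let $\phi$ be the standard normal density on $\mathbb R^k$, and let $N$ have density $\phi$. Given an $\mathbb R^k$-valued function $\psi$ with mean zero and identity covariance under $f$, set
$$\Delta_n=n^{-1/2}\sum_{i=1}^n\psi(X_i)1\{|\psi(X_i)|\le n^{1/2}\},\qquad
\Lambda_n(u)=e^{u\cdot\Delta_n-|u|^2/2}=\frac{\phi(u-\Delta_n)}{\phi(\Delta_n)}.\tag{2.3}$$
Only $k=1$ is needed for the theorems of Section 3.

**LEMMA 2.1.** *For each $u\in\mathbb R^k$, $E\Lambda_n(u)\to1$. If $f_n$ are densities with*
$$n^{1/2}(f_n^{1/2}-f^{1/2})\to\tfrac12(u\cdot\psi)f^{1/2}\quad\text{in }L^2(\mu),\tag{2.4}$$
*then the product densities satisfy*
$$\int\bigl|f_n^{\otimes n}-\Lambda_n(u)f^{\otimes n}\bigr|\,d\mu^n\to0.\tag{2.5}$$

## 3. Main results: the real parameter.

The effective information for $\theta$ is
$$I_*=4\inf_{\beta\in\mathscr B}\|\rho-A\beta\|_\mu^2.\tag{3.1}$$
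We assume $I_*>0$, as is implicit in BHHW, and let $Z_*\sim N(0,1/I_*)$. An estimator $\hat\theta_n$ is *regular* if, along every sequence having a direction, the law of $n^{1/2}(\hat\theta_n-\theta_n)$ under $f_n$ converges to one and the same law $\mathscr L$.

**THEOREM 3.1.** *Let Assumptions S and H hold, with $I_*>0$. If $\hat\theta_n$ is regular with limit law $\mathscr L$, then*
$$\mathscr L=N(0,1/I_*)*\mathscr L_1$$
*for a probability law $\mathscr L_1$ determined by $\mathscr L$ and $I_*$.*

A nonnegative loss $\ell$ is *subconvex* if its sublevel sets $\{\ell\le\lambda\}$ are closed, convex and symmetric. Let $B_n(c)$ consist of the pairs $(\theta',g')$ whose densities $f'$ satisfy $n^{1/2}\|f'^{1/2}-f^{1/2}\|_\mu\le c$.

**THEOREM 3.2.** *Let Assumptions S and H hold, with $I_*>0$. For every subconvex $\ell$ on $\mathbb R$,*
$$\lim_{c\to\infty}\liminf_{n\to\infty}\,\inf_{\hat\theta_n}\,\sup_{B_n(c)}E_{f'}\,\ell\bigl(n^{1/2}(\hat\theta_n-\theta')\bigr)\ge E\ell(Z_*).\tag{3.2}$$

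As in BHHW, the infimum may include randomized and generalized procedures. A randomized procedure with kernel $\Pi$ defines the bilinear form
$$b(q,w)=\iint w(y)\,\Pi(x,dy)\,q(x)\,d\mu^n(x)$$
for integrable $q$ and bounded continuous $w$. A generalized procedure is a pointwise limit of a net of such forms. Its risk at $f'$ is the supremum of $b(f'^{\otimes n},w)$ over bounded continuous $w$ lying below the loss.

**REMARK 3.1.** BHHW define $I_*$ through a minimizer $\beta^*$ in (3.1). A bounded operator need not have closed range, so we also allow the infimum to be unattained. Their integrability condition on $\ell$ is not needed.

## 4. Main results: the distribution function.

Suppose now that the members of $\mathscr G$ are densities on $[0,1]$ with continuous distribution functions, and that
$$\mathscr B=\mathscr B_0\equiv\{\beta\in L^2(\nu):\beta\perp g^{1/2}\}.\tag{4.1}$$
Let $G$ be the distribution function of $g$, and let $A^*:L^2(\mu)\to\mathscr B_0$ be the adjoint of $A$.

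**ASSUMPTION I.** $A^*A:\mathscr B_0\to\mathscr B_0$ has a bounded inverse $Q$.

Equivalently, $A$ is bounded below on $\mathscr B_0$. Its range is then closed, so (3.1) has a minimizer $\beta^*$, and $\rho-A\beta^*\perp A\mathscr B_0$. Put
$$\gamma_t=(1_{[0,t]}-G(t))g^{1/2},\qquad K(s,t)=\langle\gamma_s,Q\gamma_t\rangle_\nu.\tag{4.2}$$
Let $\mathbb Z$ be a continuous centered Gaussian process with covariance $K$, independent of $Z_*$. Its existence will follow from the proof. Define
$$\mathbb Z_*(t)=\mathbb Z(t)-Z_*\int_0^t2\beta^*g^{1/2}\,d\nu.\tag{4.3}$$
Regularity of a $C[0,1]$-valued estimator $\hat G_n$ is defined as in Section 3, using weak convergence in $C[0,1]$.

**THEOREM 4.1.** *In the setting of this section, let Assumptions S, H and I hold, with $I_*>0$. The limit process $\mathbb S$ of any regular estimator of $G$ satisfies $\mathbb S=_d\mathbb Z_*+\mathbb W$, for a random element $\mathbb W$ of $C[0,1]$ independent of $\mathbb Z_*$.*

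**THEOREM 4.2.** *Under the same assumptions on the model, for every subconvex $\ell$ on $C[0,1]$,*
$$\lim_{c\to\infty}\liminf_{n\to\infty}\,\inf_{\hat G_n}\,\sup_{B_n(c)}E_{f'}\,\ell\bigl(n^{1/2}(\hat G_n-G')\bigr)\ge E\ell(\mathbb Z_*).\tag{4.4}$$
*Here $G'$ is the distribution function of $g'$, and generalized procedures are allowed.*

**REMARK 4.1.** BHHW define $A$ and invert $A^*A$ on all of $L^2(\nu)$. Their assumption implies ours. Their proof also uses that the inverse sends $\gamma_t$ into $\mathscr B_0$, and in that case their covariance equals (4.2). Without this property the inverse must be taken on $\mathscr B_0$, as it is here, or the theorem can fail. See Example 2.

## 5. Proofs.

The first two proofs below contain the whole argument for the main theorem.

**PROOF OF LEMMA 2.1.** Fix $u$. Put $e(y)=\exp(u\cdot y)$ for $|y|\le1$ and $e(y)=1$ otherwise. For some constant $c_u$ and all $y$,
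$$|e(y)-1-u\cdot y|\le c_u|y|^2,\qquad|e(y)^{1/2}-1|\le c_u|y|.$$
Let $e_n=e(n^{-1/2}\psi)$. Dominated convergence, with a multiple of $|\psi|^2$ as majorant, gives
$$n(Ee_n-1)=E\,n\bigl(e_n-1-n^{-1/2}u\cdot\psi\bigr)\to\tfrac12|u|^2,\tag{a}$$
$$E\bigl\{n^{1/2}(e_n^{1/2}-1)-\tfrac12u\cdot\psi\bigr\}^2\to0.\tag{b}$$
Since $\exp(u\cdot\Delta_n)=\prod_ie_n(X_i)$, (a) shows that $E\Lambda_n(u)=(Ee_n)^n\exp(-|u|^2/2)\to1$.

By (a) and (b), the densities $q_n=e_nf/Ee_n$ also satisfy (2.4). Hence $\|f_n^{1/2}-q_n^{1/2}\|_\mu^2=o(1/n)$, and
$$\int(f_n^{\otimes n}q_n^{\otimes n})^{1/2}\,d\mu^n=\bigl(1-\tfrac12\|f_n^{1/2}-q_n^{1/2}\|_\mu^2\bigr)^n\to1.$$
So the $L^2$ distance between the roots of the two product densities tends to zero. By Cauchy–Schwarz, so does the $L^1$ distance between the densities. As $q_n^{\otimes n}=\Lambda_n(u)f^{\otimes n}/E\Lambda_n(u)$, this proves (2.5). □

**PROOF OF THEOREM 3.1.** Suppose first that $\beta^*$ attains (3.1). Put $D=I_*^{-1/2}$ and $v=(D,-D\beta^*)$. By (2.2), $\psi_v$ has variance one. Use it in (2.3), and let $T_n=n^{1/2}(\hat\theta_n-\theta)$.

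Under $f$, $T_n$ converges in law, and $\Delta_n$ is tight because its exponential moments are bounded in $n$. Pass to a subsequence along which $(T_n,\Delta_n)\to_d(S,Z)$. Then $S$ has law $\mathscr L$.

Fix $u$. By Assumption S there is a sequence with direction $uv$, and by regularity $T_n\to_dS+Du$ under the corresponding $f_n$. For bounded continuous $w$, Lemma 2.1 gives
$$E_{f_n}w(T_n)=E\,w(T_n)\Lambda_n(u)+o(1).$$
The $\Lambda_n(u)$ are uniformly integrable, since $\Lambda_n(u)^2=e^{|u|^2}\Lambda_n(2u)$ has bounded mean. Therefore
$$E\,w(S+Du)=E\Bigl[w(S)\frac{\phi(u-Z)}{\phi(Z)}\Bigr].\tag{5.1}$$
Both sides are integrals of $w$ against finite measures, so (5.1) holds for all nonnegative Borel $w$.

Now let $p(s)=\phi(s/D)$, so that
$$\int p(s+Du)\,du=1\quad\text{for every }s.\tag{5.2}$$
For a Borel set $C$, take $w(s)=p(s)1_C(s-Du)$ in (5.1):
$$E\bigl[p(S+Du)1_C(S)\bigr]=E\Bigl[\frac{p(S)}{\phi(Z)}\,1_C(S-Du)\,\phi(u-Z)\Bigr].$$
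Integrate over $u$ by Tonelli's theorem, using (5.2) on the left and substituting $u=Z-z$ on the right:
$$P(S\in C)=E\Bigl[\frac{p(S)}{\phi(Z)}\int1_C(S-DZ+Dz)\,\phi(z)\,dz\Bigr].\tag{5.3}$$
Taking $C$ to be the whole space shows that
$$\mathscr L_1(C)\equiv E\Bigl[\frac{p(S)}{\phi(Z)}\,1_C(S-DZ)\Bigr]\tag{5.4}$$
defines a probability law. Equation (5.3) says exactly that $\mathscr L$ is the convolution of $\mathscr L_1$ with the law of $DN$, which is $N(0,1/I_*)$.

If (3.1) is not attained, apply this argument to $\beta_j$ with $I_j=4\|\rho-A\beta_j\|_\mu^2\to I_*$. Each $e^{\xi^2/(2I_j)}Ee^{i\xi S}$ is then a characteristic function, and by Lévy's continuity theorem so is the limit. In either case $\mathscr L_1$ is unique, because a normal characteristic function has no zeros. □

The other three theorems follow from one lemma. Let $\kappa=\kappa(\theta,g)$ take values in a separable Banach space $\mathbb B$. Suppose there is a linear map $\tau$ such that, along every sequence with direction $v$,
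$$n^{1/2}\{\kappa(\theta_n,g_n)-\kappa(\theta,g)\}\to\tau(v).\tag{5.5}$$
Given directions $v_1,\dots,v_k$ with orthonormal scores, define $D:\mathbb R^k\to\mathbb B$ by $Du=\sum_ju_j\tau(v_j)$. We call a Gaussian element of the form $DN$ *elementary*.

We shall use the inequality of Anderson (1955) in the following form. If $Y$ is a centered Gaussian vector in a finite-dimensional space and $\ell$ is bounded, continuous and subconvex, then $E\ell(y+Y)\ge E\ell(Y)$ for every $y$. Degenerate $Y$ are included by continuity.

**LEMMA 5.1.** *Let Assumptions S and H and (5.5) hold. Suppose that elementary elements $Y_j$ converge in law to $Y$ in $\mathbb B$.*

(i) *The limit $S$ of any regular estimator of $\kappa$ satisfies $S=_dY+W$, with $W$ independent of $Y$.*

(ii) *For subconvex $\ell$ on $\mathbb B$, let $\mathscr R(\ell)$ denote the left side of (3.2) with $\kappa$ in place of $\theta$. Then $\mathscr R(\ell)\ge E\ell(Y)$.*

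**PROOF.** Write $T_n=n^{1/2}(\hat\kappa_n-\kappa)$. For an elementary element $DN$, use $\psi=(\psi_{v_1},\dots,\psi_{v_k})$ in (2.3). A sequence with direction $\sum_ju_jv_j$ then satisfies (2.4), and its limit in (5.5) is $Du$.

(i) First let $Y=DN$, where we may assume $D\ne0$. Transform the $v_j$ by an orthogonal matrix and discard those annihilated by $\tau$, so as to make $D$ injective without changing the law of $Y$. By the Hahn–Banach theorem, $D$ has a continuous linear left inverse $L:\mathbb B\to\mathbb R^k$. The weight $p(s)=\phi(Ls)$ satisfies (5.2). Prohorov's theorem supplies a convergent subsequence of $(T_n,\Delta_n)$, and the derivation of (5.1), (5.3) and (5.4) applies as written.

In general, we now have $S=_dY_j+W_j$ with independent summands. The sequence $W_j=(Y_j+W_j)-Y_j$ is a difference of tight sequences, hence tight. Passing to a convergent subsequence proves (i).

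(ii) First let $Y=DN$, and let $\ell$ be Lipschitz and bounded by $M$. Fix $0<a<c$, and put $U=\{u:|u|\le c\}$. For any sequence of possibly randomized estimators, let $\bar r_n$ be the supremum of the risk over $B_n(c)$, and set
$$r_n(u)=E\,\Lambda_n(u)\ell(T_n-Du).$$

For fixed $u\in U$, a sequence with direction $\sum_ju_jv_j$ eventually lies in $B_n(c)$, because the limit in (2.4) has norm $|u|/2$. By (2.5), (5.5) and the Lipschitz condition, the risk along this sequence is $r_n(u)+o(1)$. Thus $(r_n(u)-\bar r_n)^+\to0$.

Moreover $r_n(u)\le M\,Ee^{u\cdot\Delta_n}$. The right side is convex in $u$, and is bounded in $n$ at the vertices of a cube containing $U$. Dominated convergence gives
$$\operatorname{vol}(U)\,\bar r_n\ge\int_Ur_n(u)\,du-o(1).\tag{a}$$

Substitute $u=\Delta_n-z$, and keep only the region $|\Delta_n|\le c-a$, $|z|\le a$. Then
$$\begin{aligned}\int_Ur_n(u)\,du&\ge E\Bigl[\frac{1\{|\Delta_n|\le c-a\}}{\phi(\Delta_n)}\int_{|z|\le a}\ell(T_n-D\Delta_n+Dz)\,\phi(z)\,dz\Bigr]\\&\ge E\Bigl[\frac{1\{|\Delta_n|\le c-a\}}{\phi(\Delta_n)}\Bigr]\bigl\{E\ell(Y)-MP(|N|>a)\bigr\}.\end{aligned}\tag{b}$$
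The second line is Anderson's inequality, applied for each value of $T_n$ in the span of $T_n$ and the range of $D$.

Both (a) and (b) hold for generalized procedures too. The argument for (a) needs only bilinearity and the bound $|b(q,w)|\le\|q\|_1\sup|w|$, which survive limits. For fixed $n$ we have $|\Delta_n|\le n$, so $r_n$ has a Lipschitz constant on $U$ that does not depend on the procedure. Pointwise convergence of procedures therefore gives uniform convergence of $r_n$ on $U$, and this preserves the final bound in (b).

By Lemma 2.1, $Ee^{u\cdot\Delta_n}\to e^{|u|^2/2}$ for all $u$. Convergence of moment generating functions implies convergence in law (Curtiss, 1942, with the Cramér–Wold device), so $\Delta_n\to_dN$. The expectation involving $\Delta_n$ in the last line of (b) therefore tends to the volume of the ball of radius $c-a$. Hence
$$\liminf_n\bar r_n\ge(1-a/c)^k\bigl\{E\ell(Y)-MP(|N|>a)\bigr\}.$$
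The procedures were arbitrary. Letting $c\to\infty$ and then $a\to\infty$ gives $\mathscr R(\ell)\ge E\ell(Y)$.

For general $\ell$ and $Y$, define
$$\ell_m(x)=m\wedge\inf_y\max\{\ell(y),\,m\|x-y\|\}.$$
This function is bounded and $m$-Lipschitz. It is subconvex, because for $0<\lambda\le m$ the set $\{\ell_m<\lambda\}$ is the sum of $\{\ell<\lambda\}$ and the open ball of radius $\lambda/m$. Since the sublevel sets of $\ell$ are closed, $\ell_m\uparrow\ell$. The case already proved gives
$$\mathscr R(\ell)\ge\mathscr R(\ell_m)\ge E\ell_m(Y_j).$$
Let $j\to\infty$ and then $m\to\infty$. □

**PROOF OF THEOREM 3.2.** Take $\kappa=\theta$ and $\tau(h,\beta)=h$. Choose $\beta_j$ with $I_j=4\|\rho-A\beta_j\|_\mu^2\to I_*$. The single direction $I_j^{-1/2}(1,-\beta_j)$ gives an elementary variable with law $N(0,1/I_j)$. Apply Lemma 5.1(ii). □

**PROOF OF THEOREMS 4.1 AND 4.2.** Take $\kappa=G$ and $\mathbb B=C[0,1]$. Along a sequence with direction $(h,\beta)$,
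$$n^{1/2}(g_n-g)=n^{1/2}(g_n^{1/2}-g^{1/2})(g_n^{1/2}+g^{1/2})\to2\beta g^{1/2}\quad\text{in }L^1(\nu).$$
So (5.5) holds with
$$\tau(h,\beta)(t)=\int_0^t2\beta g^{1/2}\,d\nu=2\langle\beta,\gamma_t\rangle_\nu=\langle2A\beta,AQ\gamma_t\rangle_\mu.$$

Choose $\beta_1,\beta_2,\dots$ so that the $2A\beta_j$ form an orthonormal basis of the separable Hilbert space $A\mathscr B_0$. The directions $v_0=I_*^{-1/2}(1,-\beta^*)$ and $v_j=(0,\beta_j)$, $j\ge1$, have orthonormal scores. Let $N_0,N_1,\dots$ be independent standard normal variables, and put $Z_*=I_*^{-1/2}N_0$. The elementary element built from $v_0,\dots,v_m$ is
$$Y_m(t)=\mathbb Z_m(t)-Z_*\int_0^t2\beta^*g^{1/2}\,d\nu,\qquad
\mathbb Z_m(t)=\sum_{j=1}^mN_j\langle2A\beta_j,AQ\gamma_t\rangle_\mu.$$

By Parseval's identity, the covariance of $\mathbb Z_m$ tends to $\langle AQ\gamma_s,AQ\gamma_t\rangle_\mu=K(s,t)$. By Bessel's inequality, the variance of $\mathbb Z_m(t)-\mathbb Z_m(s)$ is at most $\|Q\|\,\|\gamma_t-\gamma_s\|_\nu^2\le\|Q\|\,|G(t)-G(s)|$. Hence
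$$E|\mathbb Z_m(t)-\mathbb Z_m(s)|^4\le3\|Q\|^2\{G(t)-G(s)\}^2.$$
Continuous processes that start at zero and satisfy such a bound, with $G$ continuous and nondecreasing, are tight in $C[0,1]$ (Billingsley, 1968, Theorem 12.3). Thus $\mathbb Z$ exists and $\mathbb Z_m\to_d\mathbb Z$. Since $Z_*$ is independent of the $\mathbb Z_m$, it follows that $Y_m\to_d\mathbb Z_*$. The two parts of Lemma 5.1 now give the two theorems. □

**REMARK 5.1.** With $\kappa=(\theta,G)$, the same directions give the joint representation and minimax bound, with $(Z_*,\mathbb Z_*)$ as the Gaussian element.

## 6. Examples, continued.

**EXAMPLE 1.** *A single shifted observation.* Let $\varepsilon$ have density $q$. Let $T=T(X,V)$ be an estimator using an independent randomization $V$, and suppose that the law $\mathscr L$ of $T-u$ does not depend on $u$. For any probability density $p$ and Borel set $C$,
$$\mathscr L(C)=\int E_u\bigl[p(T)1_C(T-u)\bigr]\,du
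=E\int p(T(x,V))\int1_C\bigl(T(x,V)-x+z\bigr)\,q(z)\,dz\,dx.$$
Thus the law of $\varepsilon$ is a convolution factor of $\mathscr L$. This is the theorem of Boll (1955) on the line. It shows that the second step of the proof depends on neither normality nor completeness.

**EXAMPLE 2.** *Independent components.* Take $g=1$. Then $\mathscr B=\mathscr B_0$, and $A\beta(x,y)=\phi(x-\theta)^{1/2}\beta(y)$ is an isometry. We have $\beta^*=0$, $I_*=1$ and $K(s,t)=s\wedge t-st$. The interpolated empirical distribution function of the second components is regular and has the Brownian bridge limit $\mathbb Z_*$.

The same formula defines $A$ on all of $L^2(\nu)$, but the model determines it only on $\mathscr B_0$. For nonzero $\eta\in\mathscr B_0$, another extension is $\tilde A\beta=A(\beta+\langle\beta,1\rangle_\nu\eta)$. The operator $\tilde A^*\tilde A$ has a bounded inverse on $L^2(\nu)$, and
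$$\langle\gamma_t,(\tilde A^*\tilde A)^{-1}\gamma_t\rangle_\nu=\bigl\|\gamma_t-\langle\gamma_t,\eta\rangle_\nu1\bigr\|_\nu^2=t(1-t)+\langle\gamma_t,\eta\rangle_\nu^2.$$
For some $t$ this exceeds the limiting variance of the empirical distribution function, so it cannot be the variance of a convolution factor. Inverting on $\mathscr B_0$, as in (4.2), removes the dependence on the extension.
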